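\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathbb D}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Var}{Var}
\title{The Exact Limit of Memory Discriminability\\ in Polynomial Winfree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An oscillatory network has perfect memory, in the sense of Liu and Li, if almost all stored patterns are locally stable and almost all other binary patterns are unstable. We determine how far this property extends when the couplings are optimized. We consider $N$ Winfree oscillators and $M$ independent uniform patterns. The energy is any real polynomial of degree at most $m$ in the cosines of the phases, with $m\ge2$ fixed, plus arbitrary single-oscillator terms. Perfect memory is attainable if and only if $M=o(N^m\ln\ln N)$. At the load $M\sim\alpha N^m\ln\ln N/(2\,m!)$ we find the exact limiting trade-off between the stable fractions of stored and unstored patterns. In particular, stabilizing almost all memories forces a fraction $e^{-1/\alpha}-o(1)$ of all patterns to be stable, and this value is attained. The results concern local stability only, and the optimal couplings are obtained by an existence argument.
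\end{abstract}

\section{Introduction}

An associative memory represents patterns by stable states of a network~\cite{Hopfield}. Interactions of order $m$ raise the load of $N$ binary neurons to about $N^{m-1}$ patterns~\cite{BV87,KH}. Stability of the stored patterns is not in itself a demanding requirement. A strong self-coupling of neurons~\cite{FLR,RST}, or a strong second harmonic in an oscillator network~\cite{NLH}, stabilizes unstored patterns as well.

Liu and Li~\cite{LL} therefore ask for \emph{perfect memory}: the stable fraction of stored patterns and the unstable fraction of unstored patterns should both tend to one. They study Winfree oscillators with Hebbian couplings and an auxiliary field $-\epsilon\sin\theta_p\cos\theta_p$. For their polynomial models they derive a mixed phase in which perfect memory survives strong crosstalk, followed by a spin-glass boundary at a load of order $N^{m-1}\ln N$. This leaves open whether the boundary belongs to the network or to the Hebbian rule.

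We answer this question by optimizing over all couplings and all single-oscillator fields. Fix $m\ge2$, put $y_p=\cos\theta_p$, and consider
\begin{equation}\label{eq:model}
\dot\theta_p=-\frac{\partial E}{\partial\theta_p},\qquad
E(\mathbf y)=E_0(\mathbf y)+\sum_{p=1}^N e_p(y_p).
\end{equation}
We call $E$ \emph{admissible} if $E_0$ is a real polynomial of degree at most $m$ and each $e_p$ is smooth near $\pm1$. No bound is placed on the size or precision of the coefficients. The class contains the polynomial models of~\cite{LL}, with their quadratic, absolute-value and self-energy fields.

Each $x\in\Omega=\{\pm1\}^N$ gives an equilibrium $\mathbf y=x$. Its Jacobian is diagonal, with entries $\lambda_p(x)=x_p\,\partial_{y_p}E(x)$. Let $\mu$ be the uniform measure on $\Omega$, and let $\hat\mu$ be the empirical measure of $M$ independent uniform stored patterns. We define
\[
Z(E)=\{x:\max_p\lambda_p(x)<0\},\qquad s(E)=\hat\mu(Z(E)),\qquad \rho(E)=\mu(Z(E)).
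\]
As in~\cite{LL}, we take $M=o(2^N)$, so that fractions of unstored patterns may be measured by $\mu$. The \emph{discriminability} is $\DD(E)=s(E)\,\mu(\max_p\lambda_p>0)$. The energy may depend on the stored patterns in any way, and perfect memory is attainable when $\max_E\DD(E)\to1$ in probability.

Write $\kl(s\|\rho)=s\ln\frac s\rho+(1-s)\ln\frac{1-s}{1-\rho}$, and set
\[
M_*=\frac{N^m\ln\ln N}{2\,m!},\qquad
s_\alpha(\rho)=\max\{s\in[0,1]:\alpha\kl(s\|\rho)\le1\}.
\]
The function $s_\alpha(\rho)$ is jointly continuous on $(0,\infty)\times[0,1]$, and $s_\alpha(0)=0$.

\begin{theorem}\label{thm:main}
Fix $m\ge2$ and $\delta>0$, and let $M/M_*\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(a)] With probability tending to one, every admissible energy satisfies
$s(E)\le s_\alpha(\rho(E))+\delta$.
\item[(b)] Fix $\rho\in(0,1)$. With probability tending to one, some admissible energy satisfies $|\rho(E)-\rho|\le\delta$ and $s(E)\ge s_\alpha(\rho)-\delta$, and has no vanishing $\lambda_p(x)$. It uses only symmetric couplings among $m$ distinct oscillators and the field $-\epsilon\sin\theta_p\cos\theta_p$, with a single $\epsilon\sim\sqrt{2\ln N}$.
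\end{enumerate}
\end{theorem}

We have $s_\alpha(\rho)=1$ exactly when $\rho\ge e^{-1/\alpha}$. Thus $e^{-1/\alpha}$ is the least limiting fraction of spurious stable patterns in a network that stabilizes almost all of its memories.

\begin{corollary}\label{cor:main}
For fixed $m\ge2$, the maximum of $\DD(E)$ over admissible energies converges in probability to
\[
\begin{cases}
1, & M/M_*\to0,\\
\max_{0\le\rho\le1}(1-\rho)s_\alpha(\rho)\in(\frac14,1), & M/M_*\to\alpha\in(0,\infty),\\
\frac14, & M/M_*\to\infty.
\end{cases}
\]
In particular, perfect memory is attainable if and only if $M=o(N^m\ln\ln N)$.
\end{corollary}

The Hebbian boundary can therefore be moved by a factor of order $N\ln\ln N/\ln N$, and no further (Table~\ref{tab}). The network can hold an unbounded number of patterns per coupling.

\begin{table}[tbp]\centering
\caption{Load at which perfect memory ends, for interactions of order $m$}\label{tab}
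\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lc}\toprule
Couplings & Boundary $M(N)$\\\midrule
Hebbian, $m\ge3$~\cite{LL} & $12N^{m-1}\ln N/[(2m-3)!!\,\pi^2]$\\
Arbitrary, upper bound from VC theory~\cite{BEHW} & $O(N^m\ln N)$\\
Arbitrary, exact transition scale (this work) & $N^m\ln\ln N/(2\,m!)$\\\bottomrule
\end{tabular}
\end{table}

Several earlier results are related. Pairwise networks recognize of order $N^2$ patterns when their energy is read out directly~\cite{BBG,Greve}. The exchange between description length and false positives is classical for membership testers~\cite{Carter}. The closest result to ours concerns the negative perceptron. For Gaussian inputs, Montanari, Zhong and Zhou~\cite{MZZ} proved that one perceptron with margin $-\kappa$ has capacity $(1+o(1))\ln\kappa/\Phi(-\kappa)$ per weight, where $\Phi$ is the normal distribution function and $\kappa\to\infty$ after the dimension. Our factor $\frac12\ln\ln N$ corresponds to their $\ln\kappa$. It is also suggested by Nazarov's bound $O(\sqrt{\ln N})$ on the Gaussian surface area of an intersection of $N$ halfspaces~\cite{KOS}.

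Those results do not apply to $Z(E)$, which is cut out of the discrete cube by polynomial inequalities with shared and unrestricted coefficients. General counting does not suffice either. The logarithm in the VC dimension of intersections is necessary for general point sets~\cite{CMK}, and an exact description of a polynomial threshold function takes of order $N$ bits per coefficient~\cite{BaV}. We show that $(\frac12+o(1))\ln\ln N$ nats per coupling describe any stable set up to a vanishing error. Section~\ref{sec:upper} proves this and deduces Theorem~\ref{thm:main}(a). Section~\ref{sec:lower} proves part (b) and the corollary. Section~\ref{sec:circuit} relates both parts to the circuit of~\cite{LL}.

\section{Phase-transition boundaries}\label{sec:upper}

We first describe the mechanism. Near the transition, a typical oscillator destabilizes a fraction of order $1/N$ of all patterns. If its field is nearly Gaussian, these patterns lie $\sqrt{2\ln N}$ standard deviations from the mean. A relative change of the couplings somewhat larger than $(\ln N)^{-1/2}$ replaces almost all of them, whereas a smaller change hardly affects them. Each coupling then has about $\sqrt{\ln N}$ distinguishable values. The next theorem shows that fields far from Gaussian offer no advantage.

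\begin{theorem}\label{thm:cover}
For fixed $m\ge2$ there are families $\mathcal Z^0,\mathcal Z^+$ of subsets of $\Omega$, with
\[
\ln|\mathcal Z^0|\le(1+o(1))M_*,\qquad \ln|\mathcal Z^+|=O(M_*),
\]
such that for every admissible $E$, some $Z^0\in\mathcal Z^0$ and $Z^+\in\mathcal Z^+$ satisfy
\[
\mu(Z(E)\triangle Z^0)=o(1),\qquad \mu(Z^+\setminus Z(E))=o(1),\qquad \mu(Z(E)\setminus Z^+)\le1/N.
\]
The errors are uniform in $E$.
\end{theorem}

\subsection{Notation and standard estimates}

Throughout, $N$ is large, and $c,C$ are positive constants that may change from line to line. They depend only on $m$ and, in Section~\ref{sec:lower}, on $\rho$. Put
\[
d=m-1,\quad \ell=\ln N,\quad K=2d+10,\quad \beta=\sqrt\ell\,\ln\ell,\quad
\varepsilon=1/\ln\ell,\quad \eta=\ell^{-2d-4}.
\]
Let $\cP$ be the space of multilinear polynomials of degree at most $d$, and let $D=\dim\cP=O(N^d)$. The $L^2(\mu)$ norm $\|q\|$ is the Euclidean norm of the coefficients, so $|q(x)|\le\sqrt D\,\|q\|$. We write $q_j$ for the homogeneous part of degree $j$. With $x^{\oplus i}$ denoting $x$ with coordinate $i$ flipped, set
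\[
\Delta_iu(x)=\tfrac12\big(u(x)-u(x^{\oplus i})\big),\qquad L=\sum_i\Delta_i,\qquad
\Gamma(u,v)=\sum_i\Delta_iu\,\Delta_iv .
\]
Then $Lq=\sum_j jq_j$, $\EE[u\,Lv]=\EE\,\Gamma(u,v)$ and $\Var u\le\EE\,\Gamma(u,u)$.

Hypercontractivity~\cite[Ch.~9]{OD} gives, for a polynomial $R$ of degree at most $k$ and any $a>0$,
\begin{equation}\label{eq:hyp}
\|R\|_{L^\ell}\le\ell^{k/2}\|R\|,\qquad \mu\big(|R|>e^a\ell^{k/2}\|R\|\big)\le N^{-a}.
\end{equation}
We also use the following moment inequality, valid for every $u:\Omega\to\mathbb R$~\cite{BBLM}:
\begin{equation}\label{eq:mom}
\|u-\EE u\|_{L^\ell}\le C\sqrt\ell\,\big\|\Gamma(u,u)^{1/2}\big\|_{L^\ell}.
\end{equation}

If $R\in\cP$ and $\|\nabla^2R(x)\|_{\rm op}\le a$ for all $x\in\Omega$, then
\begin{equation}\label{eq:second}
\Var\Gamma(R,R)\le8d^2a^2\|R\|^2 .
\end{equation}
This is the computation behind second-order Poincar\'e inequalities~\cite{Chat}. With $H=\nabla^2R(x)$ we have $\Gamma(R,R)=|\nabla R|^2$ and $\Delta_j|\nabla R|^2=2x_j(H\nabla R)_j-2\sum_iH_{ij}^2$. The squares of these differences sum to at most $8a^2(|\nabla R|^2+\|H\|_{\rm HS}^2)$, whose mean is at most $8a^2d^2\|R\|^2$.

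Finally, fix $x\in\Omega$ and unit vectors $v,v'\in\mathbb R^N$. Applying Cauchy--Schwarz to each coefficient shows that the linear functionals on $\cP$
\begin{equation}\label{eq:func}
q\mapsto\sum_iv_i\Delta_iq(x),\qquad q\mapsto v^{\mathsf T}\nabla^2q_j(x)v'
\end{equation}
have squared norms at most $CN^{d-1}$ and $CN^{d-2}$, respectively.

\subsection{Two properties of local fields}

The first lemma says that a polynomial has few relevant orders of magnitude, however unequal its coefficients are. The proof combines random grouping of coordinates, as in~\cite{Peres}, with a pigeonhole argument of the kind used in~\cite{KLMZ}.

\begin{lemma}\label{lem:scales}
Let $P\in\cP$, and let $B_1,\dots,B_J\subset\Omega$ each have measure at least $N^{-K}$. Suppose that $|P(x)|\ge2|P(x')|>0$ whenever $x\in B_j$ and $x'\in B_{j+1}$. Then $J\le\ell^C$.
\end{lemma}

\begin{proof}
Let $k=\lceil\ell^2\rceil$. Define $\varphi:\{\pm1\}^k\to\Omega$ by $\varphi(z)_i=\sigma_iz_{a(i)}$, with independent uniform signs $\sigma_i$ and indices $a(i)\in\{1,\dots,k\}$. For fixed $z,z'$, the points $\varphi(z),\varphi(z')$ are uniform, and their coordinate pairs are independent with correlation $\tau=\langle z,z'\rangle/k$. The small-set expansion inequality~\cite[Ch.~9]{OD} bounds the probability that both lie in $B_j$ by
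\[
\mu(B_j)^{2/(1+|\tau|)}\le\mu(B_j)^2e^{2K\ell|\tau|}.
\]
The average of $e^{2K\ell|\tau|}$ over $z,z'$ is at most $2e^{2K^2}$. By the second moment method, the image of $\varphi$ meets $B_j$ with probability at least $c$. Hence some $\varphi$ meets $J'\ge cJ$ of the sets.

Choose a preimage point for each of these sets. The $2^{J'}$ subset sums of the values of $P\circ\varphi$ at the chosen points are distinct. Each is determined by the corresponding sums of the monomials of degree at most $d$ in $z$. Therefore $2^{J'}\le(2J'+1)^{(k+1)^d}$, which gives the bound.
\end{proof}

The second lemma prevents a field from accumulating at its threshold, even on a small set $B\subset\Omega$. Let $x'$ be obtained from $x$ by flipping each coordinate independently with probability $\eta$, and put
\[
h_B(x)=N^{-K}+\PP(x'\in B\mid x).
\]
Then
\begin{equation}\label{eq:gradh}
\Gamma(h_B,h_B)\le\ell^Ch_B^2\quad\text{on }\Omega.
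\end{equation}
Indeed, $\Delta_ih_B(x)=\EE[\one_B(x')\chi_i\mid x]$, where $1-2\chi_i$ is the likelihood ratio of $x'$ under the starting points $x^{\oplus i}$ and $x$. The $\chi_i$ are independent, centered and bounded by $1/\eta$. For a unit vector $v$, the sum $\sum_iv_i\chi_i$ thus has $L^\ell$ norm at most $C\sqrt\ell/\eta$. H\"older's inequality gives $\sum_iv_i\Delta_ih_B\le C\sqrt\ell\,\eta^{-1}h_B^{1-1/\ell}$, and $h_B^{-1/\ell}\le e^K$.

Call $q\in\cP$ with $\frac12\le\|q\|\le1$ \emph{generic for $B$} if it passes three tests:
\begin{enumerate}
\item[(T1)] $|\EE q|\le\frac14$;
\item[(T2)] $\|\nabla^2q_j(x)\|_{\rm op}\le\eta$ for all $j$ and all $x\in\Omega$;
\item[(T3)] $\max_i|\Delta_iq|\le\eta$ and $|\Gamma(h_B,q)|\le h_B$ outside a set of measure at most $N^{-K}$.
\end{enumerate}

\begin{lemma}\label{lem:smooth}
If $q$ is generic for $B$, then for every real $k$ the function $u=\beta q+k$ satisfies
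\[
\EE\big[\one_Be^{-|u|}\big]\le C\varepsilon\,\mu(B\cap\{u\ge2\})+CN^{d-K}.
\]
\end{lemma}

\begin{proof}
By (T1), $\EE\,\Gamma(q,q)\ge\Var q\ge\frac3{16}$. By (T2), \eqref{eq:second} and \eqref{eq:hyp}, both $\Gamma(q,q)$ and $\Gamma(Lq,Lq)$ are within $C\ell^d\eta=o(1)$ of their means in $L^\ell$. Then \eqref{eq:mom} gives $\|Lq\|_{L^\ell}\le C\sqrt\ell$. Outside a set of measure $3N^{-K}$, we therefore have the inequalities of (T3) together with
\[
\Gamma(q,q)\ge\tfrac18,\qquad |Lq|\le C\sqrt\ell .
\]

Write $h=h_B$ and $\phi(t)=1/(1+e^{-t})$. Both $\ln\phi$ and $\ln\phi'$ are $1$-Lipschitz. The product rule along each edge of the cube gives the identity
\[
\EE\big[h\,\Gamma(\phi(u),q)\big]=\EE\big[h\phi(u)Lq\big]-\EE\big[\phi(u)\Gamma(h,q)\big].
\]
The integrand on the left is nonnegative. Outside the exceptional set, $u$ changes by at most $2\beta\eta\le1$ along an edge, so this integrand is at least $c\beta h\phi'(u)$. On the exceptional set, the integrands on the right are $O(N^d)$. Since $\sqrt\ell/\beta=\varepsilon$, we obtain
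\begin{equation}\label{eq:ibp}
\EE[h\phi'(u)]\le C\varepsilon\,\EE[h\phi(u)]+CN^{d-K}.
\end{equation}

We now replace $h$ by $\one_B$. Let $x$ be uniform, and let $I$ be the set of coordinates flipped in $x'$. Given $I$, the polynomial $q(x)-q(x')$ has squared norm at most $4\sum_{i\in I}\|\Delta_iq\|^2$. By (T3), $\|\Delta_iq\|^2\le2\eta^2$, and $\sum_i\|\Delta_iq\|^2\le d$. Chernoff's bound shows that the sum over $I$ is at most $C\eta$, except with probability $e^{-c/\eta}$. By \eqref{eq:hyp},
\[
|u(x)-u(x')|\le C\beta\ell^{d/2}\sqrt\eta\le1
\]
except with probability $2N^{-K}$. For $\psi\in\{\phi,\phi'\}$ we have $\EE[h\psi(u)]=\EE[\one_B(x')\psi(u(x))]+O(N^{-K})$. This agrees with $\EE[\one_B\psi(u)]$ up to a factor $e$ and an error $O(N^{-K})$. Hence \eqref{eq:ibp} holds with $\one_B$ in place of $h$.

Finally, insert $\phi(u)\le\one_{\{u\ge2\}}+(1+e^2)\phi'(u)$, absorb the last term into the left side, and use $e^{-|u|}\le4\phi'(u)$.
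\end{proof}

\subsection{Description of one local field}

The complement of $Z(E)$ is the union of the $2N$ sets
\[
U_{p,\sigma}=\{x_p=\sigma\}\cap\{P_{p,\sigma}\ge0\},\qquad
P_{p,\sigma}(x)=\sigma\,\partial_{y_p}E_0(x)+\sigma e_p'(\sigma),\qquad\sigma=\pm1 .
\]
Each $P_{p,\sigma}$ belongs to $\cP$ as a function on $\Omega$. It depends linearly on $n=\binom{N+m}m+2N\sim N^m/m!$ parameters, namely the coefficients of $E_0$ and the numbers $e_p'(\pm1)$.

After rescaling, the sets $U_{p,\sigma}$ are determined by a feasible system of inequalities $P_{p,\sigma}(x)\ge0$ or $P_{p,\sigma}(x)\le-1$. This system has integer coefficients bounded by $m$. By Cramer's rule it has an integer solution with entries at most $e^{Cn\ln n}$. We may thus assume that each $P_{p,\sigma}$ lies in the set $\cP_0\subset\cP$ of polynomials with integer coefficients bounded by $\exp(N^{m+1})$. Note that $\ln|\cP_0|\le N^C$.

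We count sets by describing them to a decoder. A description is a sequence of choices from finite lists, each list being determined by the earlier choices. Its \emph{cost} is the sum of the logarithms of the list sizes. By Kraft's inequality, at most $e^t$ complete descriptions have cost at most $t$.

We use the following \emph{sampling principle}. Suppose that, for each relevant $P\in\cP_0$, a draw from a distribution known to the decoder is suitable with probability at least $N^{-K}$. By a union bound, some fixed list of $N^C$ draws contains a suitable one for every such $P$. A suitable draw can therefore be specified at cost $O(\ell)$.

The next proposition separates a field into an inexpensive part and a remainder that is needed only to precision $1/\beta$. Splitting a polynomial into structured and regular parts is a familiar strategy~\cite{DSTW,DS}. Here we need an error that is relative to the measure of a rare event, on an arbitrary domain.

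\begin{proposition}\label{prop:form}
Let $S\subset\Omega$ be known to the decoder, let $P\in\cP_0$, and put $A=S\cap\{P\ge0\}$. At cost $N^{d-1}\ell^C$ one can describe a function $G_0:\Omega\to[-\infty,\infty]$, equal to $-\infty$ off $S$, and an affine map $\Lambda:\cP\to\cP$, such that $q=\Lambda P$ has $\|q\|\le1$ and $G=G_0+\beta q$ satisfies:
\begin{enumerate}
\item[(i)] $\{G\ge1\}\subset A\subset\{G>-1\}$, up to a set of measure $N^{-3}$;
\item[(ii)] $\EE\,e^{-|G|}\le C\varepsilon\mu(A)+N^{-3}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work in stages, starting from $S_1=S$. At stage $j$ the decoder knows a set $S_j$, and $G_0$ has been assigned values $\pm\infty$ outside it. If $\mu(S_j\cap\{P\ne0\})\le N^{-4}$, we set $G_0=+\infty$ on $S_j$, take $\Lambda=0$, and stop. Otherwise we perform three steps.

\emph{Step 1: fixing the scale.}
Let $\nu=\mu(\cdot\mid S_j)$ and $\zeta=N^{-2d-4}$. Let $t_j$ be the least power of two with $\nu(|P|>t_j)\le\zeta$. Since $P$ is integer-valued, $1\le t_j\le\exp(N^C)$, so $t_j$ costs $O(\ell)$.

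Let $\Sigma$ be the Gram matrix of the $D$ monomials in $L^2(\nu)$, and write $x^T=\prod_{i\in T}x_i$. For $R$ of degree at most $2d$, H\"older's inequality and \eqref{eq:hyp} give $|\EE_\nu R|\le e^4\ell^d\|R\|$. Hence $\sum_{|T|\le2d}(\EE_\nu x^T)^2\le\ell^C$. Each nonempty $T$ accounts for at most $CN^{d-1}$ entries of $\Sigma$, so
\[
\|\Sigma-\mathrm{Id}\|_{\rm HS}^2\le N^{d-1}\ell^C .
\]
Draw $D^2$ independent points from $\nu$, with empirical Gram matrix $\hat\Sigma$. Since $\EE\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le1$, with probability at least $\frac12$ we have $\|\hat\Sigma-\Sigma\|_{\rm HS}\le2$ and $|P|\le t_j$ at all these points. We specify such a sample by the sampling principle.

Let $V$ be spanned by the eigenvectors of $\hat\Sigma$ with eigenvalues below $\frac14$. Then $\dim V\le N^{d-1}\ell^C$. Since $\langle P,\hat\Sigma P\rangle\le t_j^2$, we can write
\[
P/(2t_j)=R+Q,\qquad R\in V,\quad Q\perp V,\quad\|Q\|\le1.
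\]
Let $\bar R$ be $R$ truncated to $[-b,b]$, where $b=\sqrt D+2$. The function $\tilde g=\bar R+Q$ has the sign of $P$, and it equals $P/(2t_j)$ wherever $|\tilde g|\le1$.

The truncations of the functions in $V$ have pseudo-dimension at most $\dim V$. For $0<\delta\le1$ they therefore admit an $L^1(\mu)$ cover of radius $b\delta$ and size at most $2(C/\delta)^{2\dim V}$~\cite[Thm.~6]{Haussler}. At cost $N^{d-1}\ell^C$ we specify a function $f$ with $\EE|f-\bar R|\le N^{-K-3}$. Then $g=f+Q$ satisfies
\begin{equation}\label{eq:g}
|g-\tilde g|\le N^{-3}\quad\text{outside a set of measure }N^{-K}.
\end{equation}

\emph{Step 2: removing structure.}
We move known polynomials from $Q$ to $f$, keeping $g$ fixed. As long as $\|Q\|>1/N$, we specify the power of two $r$ with $r/2<\|Q\|\le r$ and put $q=Q/r$. The decoder knows the level sets
\[
B_k=S_j\cap\{\lfloor\beta f/r\rfloor=k\},\qquad|k|\le N^d .
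\]
If $q$ is generic for all of them, the step ends. Otherwise we describe $a\in\cP$ and $\vartheta>0$ with $\langle q,a\rangle\ge\vartheta$, as follows.
\begin{itemize}
\item If (T1) fails, take $a=\pm1$ and $\vartheta=\frac14$.
\item If (T2) fails, then $d\ge2$. Specify the homogeneous part, the point $x$, and vectors $v,v'$ from a $\frac14$-net of the unit sphere, at cost $O(N)$. The second functional in \eqref{eq:func} gives $\vartheta=\eta/2$ and $\|a\|^2\le CN^{d-2}$.
\item If (T3) fails for $B_k$, specify $k$ and, by the sampling principle, a point $x$ of failure. Use the functional $\pm\Delta_iq(x)$ or $\pm\Gamma(h_{B_k},q)(x)/h_{B_k}(x)$, with $\vartheta=\eta$. The cost is $O(\ell)$, and $\|a\|^2\le N^{d-1}\ell^C$ by \eqref{eq:func} and \eqref{eq:gradh}.
\end{itemize}
Put $w=\vartheta^2/\|a\|^2\le1$. In each case the cost of the round, including $r$, is at most $N^{d-1}\ell^Cw$. As in the perceptron algorithm, we subtract $r\vartheta a/\|a\|^2$ from $Q$, and we add it to $f$. This multiplies $\|Q\|^2$ by at most $1-w$. The values of $w$ thus sum to at most $2\ell+1$, and the whole step costs $N^{d-1}\ell^C$. The remainder $Q$ is always a known affine function of $P$.

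\emph{Step 3: stopping or changing scale.}
If Step 2 ends with a generic $q$, we set $G_0=\beta f/r$ on $S_j$ and stop, with this $q$. Then $G=\beta g/r$ on $S_j$.

Otherwise $\|Q\|\le1/N$. By \eqref{eq:hyp} and \eqref{eq:g}, $|\tilde g-f|\le\frac1{100}$ outside a set of measure $2N^{-K}$. On $S_j\cap\{|f|>\frac1{50}\}$ we set $G_0=\pm\infty$ according to the sign of $f$. We continue with $S_{j+1}=S_j\cap\{|f|\le\frac1{50}\}$. Outside the exceptional set, the assigned signs are those of $P$, and $|P|\le t_j/8$ on $S_{j+1}$.

\emph{Number of stages.}
If stage $j\ge2$ reaches Step 1, the minimality of $t_j$ gives
\[
\mu\big(t_j/2<|P|\le t_{j-1}/8\big)\ge\zeta N^{-4}-2N^{-K}\ge N^{-K}.
\]
Lemma~\ref{lem:scales} applies to these sets. There are thus at most $\ell^C$ stages, which proves the bound on the cost.

\emph{Verification of (i) and (ii).}
The infinite values of $G_0$ violate (i) on a set of measure at most $N^{-4}+\ell^CN^{-K}$. If all values are infinite, we are done. Otherwise, on the final set $S_j$, the inequality $|G|\ge1$ implies $|g|\ge1/(N\beta)>N^{-3}$, so (i) follows from \eqref{eq:g}. On $B_k$ we have $0\le G-(\beta q+k)<1$. On the rest of $S_j$ we have $|G|\ge N^d/2$. Summing Lemma~\ref{lem:smooth} over $k$ gives
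\[
\EE\,e^{-|G|}\le C\varepsilon\,\mu(S_j\cap\{G\ge2\})+CN^{2d-K}.
\]
The measure on the right is at most $\mu(A)+N^{-K}$, which proves (ii).
\end{proof}

\subsection{Description of the stable set}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
In Proposition~\ref{prop:form}, we may also specify $q'$ with $\|q'-q\|\le\ell^{-d-1}$, at a total cost of $CN^d\ln\ell$. By \eqref{eq:hyp}, $\beta|q'-q|\le1$ outside a set of measure $N^{-3}$. By (i) and (ii), the known set $A'=\{G_0+\beta q'\ge2\}\subset S$ satisfies
\begin{equation}\label{eq:inner}
\mu(A'\setminus A)\le2N^{-3},\qquad \mu(A\setminus A')\le C\varepsilon\mu(A)+CN^{-3}.
\end{equation}

Write $Z=Z(E)$, and index the $2N$ constraints by $a=(p,\sigma)$. Start from $Z_0=\Omega$. At step $i$, name the unused index $a$ for which $A_i=Z_{i-1}\cap U_a$ has the largest measure. Describe $A_i'$ as above, with $S=Z_{i-1}\cap\{x_p=\sigma\}$, and put $Z_i=Z_{i-1}\setminus A_i'$. The sets $A_i'$ are disjoint, so \eqref{eq:inner} gives $\sum_i\mu(A_i)\le2$. After $k$ steps the cost is $CkN^d\ln\ell$, and
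\begin{equation}\label{eq:greedy}
\mu(Z\setminus Z_k)\le\frac1N,\qquad
\mu\Big(Z_k\cap\bigcup_{a\text{ used}}U_a\Big)\le C\varepsilon,\qquad
\max_{a\text{ unused}}\mu(Z_k\cap U_a)\le\frac2k .
\end{equation}
The possible sets $Z_{2N}$ form the family $\mathcal Z^+$.

For $\mathcal Z^0$ we must pay for each coupling only once. We stop the procedure at $k=\lceil N\sqrt\varepsilon\rceil$, having spent $O(N^m\sqrt{\ln\ell})=o(M_*)$. We then apply Proposition~\ref{prop:form} to every unused $a$, with $S=Z_k\cap\{x_p=\sigma\}$. This costs $N^d\ell^C$ in total and gives $q_a$ and $G_a$.

The tuple $(q_a)$ has norm at most $\sqrt{2N}$. It is a known affine function of the $n$ parameters, so it lies in a known affine space of dimension at most $n$. Take orthonormal coordinates in this space, centered at its point closest to zero. Round each coordinate, independently and without bias, to a neighboring multiple of $1/(\beta\sqrt D)$. In these units, the result is an integer vector of length at most $\beta\sqrt{2ND}+\sqrt n\le C\beta\sqrt n$. By comparison of volumes there are at most $(C\beta)^n$ such vectors, and
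\[
n\ln(C\beta)=(1+o(1))M_* .
\]

Let $G_a'$ be $G_a$ with $q_a$ replaced by its rounded value. Evaluation of component $a$ at a point $x$ is a functional of norm at most $\sqrt D$. Hoeffding's inequality thus shows that the rounding changes $\beta q_a(x)$ by $t$ or more with probability at most $2e^{-2t^2}$. By (i), (ii) and \eqref{eq:greedy}, the expected measure of $(Z_k\cap U_a)\triangle\{G_a'\ge0\}$ is at most
\[
C\,\EE\,e^{-|G_a|}+N^{-3}\le C\varepsilon/k .
\]
For some outcome of the rounding, these measures sum to $O(\sqrt\varepsilon)$. We specify that outcome and set $Z^0=Z_k\setminus\bigcup_a\{G_a'\ge0\}$. By \eqref{eq:greedy}, $\mu(Z\triangle Z^0)=O(\sqrt\varepsilon)$.
\end{proof}

The energy is chosen after the patterns are seen, so the stored patterns could concentrate on the small set $Z\triangle Z^0$. The second family excludes this.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
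For $Z=Z(E)$ we have $Z\subset Z^0\cup(Z^+\setminus Z^0)\cup(Z\setminus Z^+)$. We bound $\hat\mu$ on the three parts, simultaneously for all $E$ and with probability tending to one.

First, fix $0<\alpha'<\alpha$. By Chernoff's bound, a given set $Z^0$ violates
\[
\hat\mu(Z^0)\le s_{\alpha'}(\mu(Z^0))
\]
with probability at most $e^{-M/\alpha'}$. This is $o(1/|\mathcal Z^0|)$.

Second, the sets $Z^+\setminus Z^0$ that occur number $e^{O(M)}$ and have measure at most some $\delta_N\to0$. For fixed $t>0$, each contains $tM$ or more stored patterns with probability at most $2^M\delta_N^{tM}$. Hence all of them have $\hat\mu$-measure $o(1)$.

Third, the sets $Z\setminus Z^+$ have measure at most $1/N$. Draw $(N-1)M$ further uniform patterns. If one of these sets contains at least $k$ stored patterns, then with conditional probability at least $\frac12$ it contains at most $3M$ of all $NM$ patterns. Condition on the pooled sample, in which the stored patterns occupy a uniformly random set of $M$ positions. By Sauer's lemma, the sets $Z\setminus Z^+$ have at most
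\[
|\mathcal Z^+|\,(NM+1)^{2ND}\le e^{CN^m\ell}
\]
traces on this sample. A trace of size at most $3M$ contains $k$ or more stored positions with probability at most $2^{3M}N^{-k}$. Taking $k$ to be a large constant multiple of $N^m$, we find $\hat\mu(Z\setminus Z^+)=O(N^m/M)=o(1)$.

Thus $s(E)\le s_{\alpha'}(\mu(Z^0))+o(1)$, with $\mu(Z^0)=\rho(E)+o(1)$. Uniform continuity gives the claim when $\alpha'$ is close to $\alpha$.
\end{proof}

\section{Modulation}\label{sec:lower}

We now show that the simplest auxiliary field reaches the bound once the couplings are chosen well. Fix $\rho\in(0,1)$ and define $\kappa\sim\sqrt{2\ell}$ by $N\Phi(-\kappa)=\ln(1/\rho)$. Let $D_0=\binom{N-1}d$. For couplings $W_T\in[-\sqrt3,\sqrt3]$, indexed by the $m$-element sets $T$ of oscillators, put
\begin{equation}\label{eq:EW}
E_W(\mathbf y)=-\frac1{\sqrt{D_0}}\sum_TW_T\,y^T-\frac\kappa2\sum_py_p^2,\qquad
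Y_p(x)=\frac1{\sqrt{D_0}}\sum_{T\ni p}W_T\,x^{T\setminus\{p\}}.
\end{equation}
The quadratic term generates the field $-\kappa\sin\theta_p\cos\theta_p$, and $\lambda_p(x)=-x_pY_p(x)-\kappa$. We write $Z_W=Z(E_W)$.

Call $W$ \emph{regular} if, for all $p,p'$ and all $x\in\Omega$,
\[
|\langle Y_p,Y_{p'}\rangle-\delta_{pp'}|\le\frac\ell{\sqrt N},\qquad
\|\nabla^2Y_p(x)\|_{\rm op}\le\frac{C_0}{\sqrt N},\qquad |Y_p(x)|\ne\kappa .
\]
For a large constant $C_0$, independent uniform couplings are regular with probability $1-o(1)$. The first condition follows from Hoeffding's inequality, since $D_0\ge N-1$. For the second, \eqref{eq:func} shows that $v^{\mathsf T}\nabla^2Y_p(x)v'$ is sub-Gaussian with variance proxy $CN^{-2}$, and we take a union bound over $p$, $x$ and nets for $v,v'$. The third holds almost surely.

Let $W,W'$ be regular, with fields $Y_p,Y_p'$, and put $\omega=(\ln\ell)^2/\ell$. We call oscillator $p$ \emph{shared} if the correlation coefficient of $Y_p'$ with some $Y_{p'}$ exceeds $1-\omega$ in absolute value. The next lemma says that the remaining oscillators impose asymptotically independent constraints, although their correlations may tend to one.

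\begin{lemma}\label{lem:pair}
Uniformly over regular $W,W'$ with $\gamma N$ shared oscillators,
\[
\mu(Z_W)=\rho+o(1),\qquad \mu(Z_W\cap Z_{W'})\le\rho^{2-\gamma}+o(1).
\]
\end{lemma}

\begin{proof}
Let $(Y_a)_{a\in I}$ list the fields $Y_p$, either alone or together with the fields $Y_p'$ of the unshared oscillators. Let $p(a)$ be the oscillator of $Y_a$. It suffices to prove
\begin{equation}\label{eq:goal}
\mu\big(x_{p(a)}Y_a>-\kappa\text{ for all }a\in I\big)=\rho^{|I|/N}+o(1).
\end{equation}
We first treat fixed signs. We claim that
\begin{equation}\label{eq:fixed}
\mu\big(\sigma_aY_a<\kappa'\text{ for all }a\in I'\big)=\rho^{|I'|/N}+o(1),
\end{equation}
uniformly over $I'\subset I$, signs $\sigma_a$ and $|\kappa'-\kappa|\le N^{-1/4}$.

\emph{Gaussian fields.}
Let $\Xi$ be a centered Gaussian vector with the covariance of $Y=(Y_a)$. Its correlations satisfy $|r_{aa'}|\le1-\omega$ for $a\ne a'$, and $\sum r_{aa'}^2\le CN\ell^2$. For pairs coming from different networks, the last bound uses $\|AB^{\mathsf T}\|_{\rm HS}^2\le\|AA^{\mathsf T}\|_{\rm HS}\|BB^{\mathsf T}\|_{\rm HS}$ for the two coefficient matrices.

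Let $|\kappa'-\kappa|\le N^{-1/20}$ and $u_a=\kappa'/\|Y_a\|$. Then $u_a^2\sim2\ell$, $e^{-u_a^2/2}\le C\sqrt\ell/N$, and $\prod_{a\in I'}\Phi(u_a)=\rho^{|I'|/N}+o(1)$. By the normal comparison lemma~\cite[Thm.~4.2.1]{LLR}, $\PP(\sigma_a\Xi_a<\kappa'\text{ for all }a\in I')$ differs from this product by at most
\[
\frac1{2\pi}\sum_{a<a'}\frac{|r_{aa'}|}{\sqrt{1-r_{aa'}^2}}
\exp\Big(-\frac{u_a^2+u_{a'}^2}{2(1+|r_{aa'}|)}\Big).
\]
The pairs with $|r_{aa'}|\le1/\ell$ contribute at most $C\ell N^{-2}\sum|r_{aa'}|\le C\ell^2N^{-1/2}$. There are at most $CN\ell^4$ other pairs, and each contributes at most $C\ell N^{-1}e^{-\omega\ell/4}$. Since $\omega\ell=(\ln\ell)^2$, the total is $o(1)$. So \eqref{eq:fixed} holds for $\Xi$ on this wider range of $\kappa'$.

\emph{Binary fields.}
We use interpolation with a smoothed maximum, as in~\cite{CCK}. Put $b=N^{1/10}$ and
\[
\Psi(v)=\Big(1+\sum_{a\in I'}e^{b(\sigma_av_a-\kappa'')}\Big)^{-1}.
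\]
For $j\le3$, the absolute values of the partial derivatives of order $j$ sum to at most $Cb^j$. Let $X_t=\sqrt t\,Y+\sqrt{1-t}\,\Xi$, with $\Xi$ independent of $Y$. Since $LY_a=dY_a$, integration by parts in both variables and Taylor's formula give
\[
\frac{\mathrm d}{\mathrm dt}\EE\Psi(X_t)=\frac12\sum_{a,a'}\EE\Big[\partial_{aa'}\Psi(X_t)\Big(\frac{\Gamma(Y_a,Y_{a'})}d-\langle Y_a,Y_{a'}\rangle\Big)\Big]
+O\Big(b^3\sum_i\EE\max_a|\Delta_iY_a|^3\Big).
\]
The variables $\Gamma(Y_a,Y_{a'})/d-\langle Y_a,Y_{a'}\rangle$ are centered. By \eqref{eq:second} and polarization, their norms are $O(N^{-1/2})$. Also $\|\Delta_iY_a\|=O(N^{-1/2})$, because the couplings are bounded. By \eqref{eq:hyp}, taking maxima over the indices costs only a factor $\ell^C$. The derivative is thus $O(b^3N^{-1/2}\ell^C)=o(1)$. The choices $\kappa''=\kappa'\pm3\ell/b$ bound the indicator in \eqref{eq:fixed} from above and below, up to $1/N$. This proves \eqref{eq:fixed}.

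\emph{The signs $x_{p(a)}$.}
Let $n_\pm(x)$ count the $a\in I$ with $|Y_a(x)|\ge\kappa\pm N^{-1/4}$. Fix $0<v\le\frac12$. Average \eqref{eq:fixed} over uniform signs and over a set $I'$ that contains each $a$ independently with probability $2v$. This gives
\[
\EE(1-v)^{n_\pm}=\rho^{2v|I|/N}+o(1).
\]
Taking $v$ small shows that $n_-$ is bounded in probability. Taking $v=\frac12$ and using $n_+\le n_-$ then shows that $n_+=n_-$ with probability $1-o(1)$. For fixed $k$, \eqref{eq:hyp} and a union bound show that, with probability $1-o(1)$, every flip of at most $k$ coordinates changes every $Y_a$ by less than $N^{-1/4}$.

Put $\pi_a(x)=\operatorname{sgn}(Y_a(x))\one_{\{|Y_a(x)|\ge\kappa\}}$. Consider the subcube through $x$ whose free coordinates are the $p(a)$ with $\pi_a(x)\ne0$. Call $x$ good if $\pi$ is constant on this subcube. We have just shown that the good points have measure $1-o(1)$. Every point in the subcube of a good point is good and has the same subcube, so these subcubes partition the good points.

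On each such subcube, the event in \eqref{eq:goal} says that $x_{p(a)}=\pi_a$ whenever $\pi_a\ne0$. Its conditional probability is unchanged if the factors $x_p$ are replaced by independent uniform signs. Hence \eqref{eq:goal} follows from \eqref{eq:fixed}.
\end{proof}

Sharing many oscillators is unlikely. For regular $W$ and independent uniform couplings $W'$, uniformly in $W$ and $\gamma$,
\begin{equation}\label{eq:shared}
\PP(W'\text{ is regular, with }\gamma N\text{ shared oscillators})\le\exp\Big(-\frac{2\gamma}{1+\gamma}M_*+o(M_*)\Big).
\end{equation}
To see this, choose the shared oscillators $p$, their partners $p'$ and the signs of the correlations, in at most $(2N+1)^N$ ways. For each shared $p$ we have $\|Y_p'\mp Y_{p'}\|^2\le3\omega$. The number $k$ of sets $T$ that contain a shared oscillator satisfies
\[
k\ge\big(1-(1-\gamma)^m\big)\binom Nm\ge\frac{2\gamma}{1+\gamma}\binom Nm,
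\]
where we used $m\ge2$. Assign each such $T$ to one of its shared oscillators. The corresponding $k$ couplings then lie in a prescribed ball of squared radius $3\omega ND_0$. For $k\ge1$ this has probability at most $(C\omega N^m/k)^{k/2}\le\omega^{k/2}e^{CN^m}$, which proves \eqref{eq:shared}.

We also need an inequality with the matching exponent. For $0\le\gamma\le1$ and $t\ge0$,
\begin{equation}\label{eq:two}
1+2\rho t+\rho^{2-\gamma}t^2\le H(t):=\big(1-\rho+\rho(1+t)^{1+\gamma}\big)^{2/(1+\gamma)} .
\end{equation}
The two sides agree to first order at $t=0$. With $w=(1+t)/\sqrt{H(t)}\ge1$, the weighted arithmetic--geometric mean inequality gives
\[
\tfrac12H''(t)=(1-\gamma)\rho^2w^{2\gamma}+\gamma\rho\,w^{\gamma-1}\ge\rho^{2-\gamma}w^{\gamma(1-\gamma)}\ge\rho^{2-\gamma},
\]
and \eqref{eq:two} follows.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We combine a second moment estimate with concentration, following Frieze~\cite{Frieze}. Fix $s$ with $\rho<s<s_\alpha(\rho)$, and let $\mathcal I=\kl(s\|\rho)<1/\alpha$. Given the stored patterns, let
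\[
X=\PP_W\big(W\text{ is regular and }\hat\mu(Z_W)\ge s\big).
\]
Lemma~\ref{lem:pair} and Stirling's formula give $\EE X=e^{-M\mathcal I+o(M)}$.

Fix regular $W,W'$ with $\gamma N$ shared oscillators. Choose $t>0$ with $(1+t)^{1+\gamma}=s(1-\rho)/[\rho(1-s)]$, and note that $t$ is bounded uniformly in $\gamma$. Apply Markov's inequality to the product of $(1+t\one_{Z_W})(1+t\one_{Z_{W'}})$ over the stored patterns. By Lemma~\ref{lem:pair} and \eqref{eq:two},
\[
\PP\big(\hat\mu(Z_W)\ge s,\ \hat\mu(Z_{W'})\ge s\big)\le\Big(\frac{H(t)+o(1)}{(1+t)^{2s}}\Big)^M
=\exp\Big(-\frac{2M\mathcal I}{1+\gamma}+o(M)\Big).
\]
Summing over the $N+1$ values of $\gamma$ with the help of \eqref{eq:shared}, we obtain
\[
\frac{\EE X^2}{(\EE X)^2}\le\sum_\gamma\exp\Big(\frac{2\gamma}{1+\gamma}(M\mathcal I-M_*)+o(M)\Big)\le e^{o(M)}.
\]
Hence $\PP(X>0)\ge e^{-o(M)}$.

Let $s_{\max}$ be the maximum of $\hat\mu(Z_W)$ over regular $W$. Changing one stored pattern changes it by at most $1/M$. The bounded differences inequality therefore gives $\PP(|s_{\max}-\EE s_{\max}|\ge u)\le2e^{-2Mu^2}$. Since $\PP(s_{\max}\ge s)\ge e^{-o(M)}$, we have $\EE s_{\max}\ge s-o(1)$. It follows that $s_{\max}\ge s-\delta/2$ with probability tending to one. We finish by taking $s$ within $\delta/2$ of $s_\alpha(\rho)$.
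\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We have $\DD(E)\le s(E)(1-\rho(E))$, with equality when no $\lambda_p(x)$ vanishes. The case $0<\alpha<\infty$ thus follows from Theorem~\ref{thm:main}. The limit is below $1$ because $s_\alpha(0)=0$, and above $\frac14$ because $s_\alpha(\frac12)>\frac12$.

Let $M/M_*\to0$, and fix $\alpha>0$. Add independent uniform patterns until there are $\lfloor\alpha M_*\rfloor$. Apply part (b) with $\rho=e^{-1/\alpha}$, choosing the maximizing regular $W$ without regard to the order of the patterns. By exchangeability, the expected unstable fraction of the original patterns tends to zero. Thus $\max_E\DD\ge1-e^{-1/\alpha}-o(1)$ in probability, and $\alpha$ may be arbitrarily small.

Let $M/M_*\to\infty$, and again fix $\alpha$. Divide all but $o(M)$ of the patterns into blocks of size $\lfloor\alpha M_*\rfloor$. Pinsker's inequality gives $s_\alpha(\rho)\le\rho+(2\alpha)^{-1/2}$. Applying part (a) to each block and averaging, we find
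\[
\EE\max_E\big(s(E)-\rho(E)\big)\le(2\alpha)^{-1/2}+o(1).
\]
This maximum is nonnegative and $\alpha$ may be arbitrarily large. Hence $\max_E\DD\le\frac14+o(1)$ in probability. The fixed energy $-y_1-\sum_{p>1}y_p^2$ attains the limit $\frac14$.

The last assertion follows by passing to subsequences on which $M/M_*$ converges in $[0,\infty]$.
\end{proof}

\section{Circuit implementation}\label{sec:circuit}

The circuit of~\cite{LL} uses one block for each memory. A block forms a signed sum $\langle\xi,\mathbf y\rangle$ and feeds back a nonlinear response. If the responses are polynomials of degree at most $m-1$, the resulting energy is admissible. Theorem~\ref{thm:main}(a) then applies, whatever the number of blocks and their weights.

Conversely, the same architecture realizes \eqref{eq:EW} if each block has an adjustable real gain. For $|T|=m$,
\[
y^T=\frac1{m!\,2^N}\sum_{\xi\in\Omega}\Big(\prod_{i\in T}\xi_i\Big)\langle\xi,\mathbf y\rangle^m .
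\]
The powers $\langle\xi,\mathbf y\rangle^m$ span a space of dimension at most $\binom{N+m-1}m$, and we may choose a basis among them once and for all. Thus $(1+o(1))N^m/m!$ blocks with fixed wiring attain the optimal trade-off, and only their gains depend on the stored patterns. Our proof does not supply an efficient rule for finding these gains, and it gives no estimate of the basins of attraction.

\end{document}
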